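# Global quadratic optimization on the sets defined by eigenvalue distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We first study quadratic optimization over an arbitrary family of compact convex sets of symmetric matrices defined by the distribution of their eigenvalues. We attach to the family an explicit parameter $\kappa\in[1,\infty]$. If convex problems on these sets are tractable and the randomized Exponential Time Hypothesis holds, then the best relative accuracy $\mu$ reachable in polynomial time satisfies $1-\mu=\Theta(\kappa^{-2})$. We then obtain the same answer, up to a factor $\ln 2\kappa$, for the corresponding sets of vectors with a bounded moment of some order greater than one. Among homogeneous families of vector sets, the simplex is, up to equivalence of norms, the only tractable one with $\kappa=\infty$.

## 1 Introduction

Semidefinite relaxation in the style of Goemans and Williamson [1] gives a constant relative accuracy for quadratic forms on every set that is convex in the squared variables [2]. The simplex is not such a set. Nevertheless, Nesterov [3] reached the accuracy $\frac12$ on it by inspecting the vertices and the midpoints of the edges. This raises two questions. Which feasible sets admit a constant relative accuracy? Does the simplex represent a second large class of such sets, or is it an exception?

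Several particular sets have been understood since then. For the operator norm ball there is a constant factor algorithm [4], which is optimal in the complex case [5]. The trace norm ball and the $l_{4/3}$-ball are hard under the Exponential Time Hypothesis [6, 7]. Sparse principal components are hard under the Small-Set Expansion Hypothesis [8].

The closest general results are those of Bhattiprolu, Lee and Naor [9]. Their algorithms for symmetric and unitarily invariant norms need a bounded type 2 constant or, for bilinear forms, a bounded cotype 2 constant of the dual norm. Their conditional lower bound for these norms needs a polynomially growing type 2 constant. It concerns the multiplicative error for indefinite forms, and in that sense even the $l_1$-ball is hard (see also [10]). So it does not answer our questions.

We measure the error as in [3]. Let $f^*$ and $f_*$ be the maximum and the minimum of $f$ on the feasible set. A value $\psi$ has *relative accuracy* $\mu$ if

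$$|f^*-\psi|\le\mu(f^*-f_*). \tag{1}$$

It is *implementable* if it comes with a feasible point $x$ such that $\psi=f(x)$. The accuracy is *constant* if $\mu<1$ does not depend on the dimension.

Algorithms may be randomized, with bounded probability of error. By ETH we mean that no such algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$. All our estimates have constant slack, so we ignore rounding errors in convex programs and in Gaussian samples.

Under ETH, we answer the first question for all families of compact convex matrix sets defined by eigenvalue distribution on which convex optimization is tractable. The criterion is monotonicity of an associated norm under majorization of the *squared* coordinates. It holds for some norms outside the type and cotype classes of [9]. For vectors the criterion is the same under a moment assumption, which the simplex shows cannot be omitted.

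Section 2 defines the families and states the main theorem. Section 3 gives the algorithm, and Section 4 proves the matching lower bound. Section 5 treats vectors and returns to the simplex.

## 2 Symmetric families

We write $e$ for the vector of ones, $e_i$ for the coordinate vectors, and $S^n$ for the space of symmetric $n\times n$ matrices. The vectors $\lambda(X)$ and $\sigma(X)$ list the eigenvalues and the singular values in decreasing order. The Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|X\|_\infty$. The following quantities are normalized:

$$\tau(X)=\tfrac1n\operatorname{Tr}X,\quad \langle X,Y\rangle=\tau(XY^T),\quad \langle x,y\rangle=\tfrac1n x^Ty,\quad \|x\|_p^p=\tfrac1n\sum_i|x^{(i)}|^p .$$

For a random variable, $\|\cdot\|_p$ is the usual $L_p$-norm. The letters $c$ and $C$ denote positive absolute constants.

**Definition 1** *A* symmetric family *is a sequence of compact convex sets $F_n\subset R^n$, $n\ge1$, invariant under permutations of coordinates, such that*

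$$x\in F_n\iff(x,\dots,x)\in F_{kn}\qquad\text{for all }k,n.$$

*We require that some $F_n$ contain a non-constant vector.*

Thus membership depends only on the distribution of the coordinates. Boxes, normalized $l_p$-balls and the simplices $\{x\ge0:\langle e,x\rangle=1\}$ are examples. Put $\mathcal M_n=\{X\in S^n:\lambda(X)\in F_n\}$. For a quadratic function $f$ on $S^n$, possibly with a linear term, our problem is

$$\text{find } f^*=\max_X\{f(X):\ X\in\mathcal M_n\}. \tag{2}$$

Let $D_n=F_n-F_n$ and define

$$\|x\|=\inf\{t>0:\ (x,-x)\in tD_{2n}\},\quad x\in R^n .$$

For a square matrix put $\|X\|=\|\sigma(X)\|$. Let $|x|_{[k]}$ be the Euclidean norm of the $k$ entries of $x$ that are largest in absolute value. The parameter of the family is

$$\kappa=\sup\left\{\|y\|:\ n\ge1,\ x,y\in R^n,\ \|x\|\le1,\ |y|_{[k]}\le|x|_{[k]}\text{ for all }k\right\}. \tag{3}$$

The condition $\kappa<\infty$ is known from the description of interpolation spaces between $L_2$ and $L_\infty$ [11].

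We call the family *explicit* if three convex problems can be solved in polynomial time: computing $\|x\|$, maximizing a linear function on $F_n$, and writing a point of $D_n$ as a difference of two points of $F_n$.

**Theorem 1** *Consider the problem (2) for a symmetric family.*

1. *If the family is explicit and $\kappa<\infty$, then an implementable approximation with relative accuracy $1-c/\kappa^2$ can be found in polynomial time.*
2. *Assume ETH. If a polynomial-time algorithm has a constant relative accuracy $\mu$, even for positive semidefinite forms only, then $\kappa<\infty$ and $1-\mu\le C/\kappa^2$.*

We first collect the elementary geometry. Denote $\mathcal D_n=\mathcal M_n-\mathcal M_n$, $K_n=\{X\in S^n:\|X\|\le1\}$ and $\Pi X=X-\tau(X)I$.

**Lemma 1**

1. *The function $\|\cdot\|$ is a norm, invariant under permutations, sign changes and repetition. It is bounded on $\bigcup_nF_n$.*
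2. *The set $\mathcal M_n$ is convex and $\mathcal D_n=\{X\in S^n:\lambda(X)\in D_n\}$. Moreover, $\Pi\mathcal D_n\subseteq4K_n$ and $\Pi K_n\subseteq4\mathcal D_n$.*
3. *The upper right $n\times n$ blocks of the matrices in $\mathcal M_{2n}$ form the ball $\{X:\|X\|\le\frac12\}$. The vectors $\frac12(x-x')$ with $(x,x')\in F_{2n}$ form the ball $\{u:\|u\|\le\frac12\}$.*

**Proof:**
By Birkhoff's theorem, doubly stochastic maps send $F_n$ and $D_n$ into themselves. Averaging the $k$ blocks of a vector shows that $\{D_n\}$ also has the repetition property. This gives the stated invariances.

Take a non-constant vector of some $F_k$, repeat it $2n$ times, sort it, and average consecutive groups of $k$ entries. We get a non-constant vector of $F_{2n}$. Hence $D_{2n}$ contains positive multiples of all $e_i-e_j$, and $\|\cdot\|$ is a finite norm.

Let $u$ have zero sum. If $u\in D_n$, then averaging half of $(u,u)$ gives $(u,0)\in D_{2n}$. So $(0,-u)\in D_{2n}$ too, and $\|u\|\le2$. If $\|u\|\le1$, then in the same way $(u,0),(0,u)\in D_{2n}$, and $u\in2D_n$. Averaging all coordinates gives $\Pi\mathcal D_n\subseteq 2\mathcal D_n$ and $\Pi K_n\subseteq2K_n$. These facts yield the two inclusions of Item 2, once $\mathcal D_n$ is identified. They also give boundedness: for $x\in F_n$ with mean $\bar x$ we have $\bar x\in F_1$ and $\|x-\bar xe\|\le2$.

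By Ky Fan's inequality, $\lambda(X+Y)$ is majorized by $\lambda(X)+\lambda(Y)$. Therefore $\mathcal M_n$ is convex and $\lambda(\mathcal D_n)\subseteq D_n$. Conversely, $\lambda(X)\in D_n$ implies $X\in\mathcal D_n$ by diagonalization.

Let $T$ be the set of blocks in Item 3, and let $J=\operatorname{diag}(I,-I)$. Conjugation by $J$ shows that $T=-T$. Hence $2T=T-T$ is the set of blocks of $\mathcal D_{2n}$. If $\hat X\in\mathcal D_{2n}$ has the block $X$, then

$$\tfrac12(\hat X-J\hat XJ)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}\in\mathcal D_{2n}.$$

This matrix has eigenvalues $(\sigma(X),-\sigma(X))$. So $X\in2T$ exactly when $\|X\|\le1$. For vectors, replace the conjugation by the exchange of $x$ and $x'$. $\square$

As an example, take $\mathcal M_n=\{0\preceq X\preceq I,\ \tau(X)=\rho\}$ with $0<\rho\le\frac12$. Here $\|x\|=\max\{\|x\|_\infty,\|x\|_1/(2\rho)\}$ and $\kappa^2=1/(2\rho)$. Under ETH, the best value of $1-\mu$ is therefore of order $\rho$.

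Taking $y=\|x\|_2e$ in (3) gives $\|x\|_2\|e\|\le\kappa\|x\|$. So $\kappa=\infty$ whenever the second moments are unbounded on $\bigcup_nF_n$. This happens for the entropy ball $\{X\succeq0,\ \tau(X)=1,\ \tau(X\ln X)\le1\}$.

## 3 Bounds by semidefinite relaxation

The algorithm covers $K_n$ by polynomially many sets, each of which has a good semidefinite relaxation. For a quadratic form $Q$ we write $Q(X,Y)$ for its symmetric bilinear form.

**Theorem 2** *Let the family be explicit and $\kappa<\infty$. For any quadratic form $Q$ on $S^n$ we can find in polynomial time a matrix $X\in K_n$ with*

$$|Q(X)|\ge c\kappa^{-2}\max_{K_n}|Q| .$$

Scaling the norm does not affect this statement, so for its proof we assume $\|e_1\|=1$ in $R^n$. The proof uses three lemmas. The first is a known counting device for symmetric norms (compare [12]).

**Lemma 2** *We can list at most $n^2$ positive non-increasing vectors $a$ with $\|a\|\le6$ such that every $X\in K_n$ satisfies $\sigma(X)\le a$ for one of them.*

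**Proof:**
Let $L=\lfloor\log_2n\rfloor$. Consider the non-increasing vectors with values in $\{1,\frac12,\dots,2^{-L}\}$ that are constant on each block $2^j\le i<2^{j+1}$. There are $\binom{2L+1}{L}\le n^2$ of them. Keep those with norm at most 6.

For $x=\sigma(X)$ we have $x\le e$. On the $j$th block, let $a$ be the least allowed value that is at least $x^{(2^j)}$. Then

$$x^{(i)}\le a^{(i)}\le2x^{(\lceil i/2\rceil)}+2/n .$$

The vector $(x^{(\lceil i/2\rceil)})_i$ has norm at most 2, as we see by separating odd and even positions. Since $\|e\|\le n$, we get $\|a\|\le6$. $\square$

The second lemma uses the standard discretization from interpolation theory [13].

**Lemma 3** *For each such $a$ we can compute $O(\ln 2n)$ sets*

$$B_j=\{X\in S^n:\ |X|\le\alpha_j,\ \|X\|_\infty\le\beta_j\},\quad \alpha_j,\beta_j>0,$$

*whose sum $B$ satisfies $\{X\in S^n:\sigma(X)\le a\}\subseteq B\subseteq60\kappa K_n$.*

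**Proof:**
Put $g(t)=|(a-te)_+|$ and $t_0=a^{(1)}$. Let $t_j$ be the largest $t\in[0,t_{j-1}/2]$ with $g(t)\ge2g(t_{j-1})$, and let $t_j=0$ if there is none. Stop at the first $J$ with $t_J=0$. Since $g(t_1)\ge t_0/2$ and $g\le t_0\sqrt n$, we have $J=O(\ln2n)$. Define $\alpha_j=g(t_j)$ and $\beta_j=t_{j-1}$.

If $\sigma(X)\le a$, apply to $X$ the functions $\operatorname{sign}(\lambda)(\min\{|\lambda|,t_{j-1}\}-t_j)_+$. The resulting matrices lie in the sets $B_j$ and add up to $X$.

For all $t\ge0$ and $k$ we have $\min\{g(t),t\sqrt k\}\le|a|_{[k]}$. Indeed, the second term is small enough if $a^{(k)}\ge t$, and the first one is otherwise. For every $j$, either $t_j=t_{j-1}/2$ or $g(t_j)\le2g(t_{j-1})$. Hence

$$\min\{\alpha_j,\beta_j\sqrt k\}\le2|a|_{[k]} .$$

Except at the last step, $\alpha_j$ at least doubles and $\beta_j$ at least halves. So the sum of these minima is at most $(4+4+2)|a|_{[k]}$. The function $|\sigma(X)|_{[k]}$ is a norm, bounded on $B_j$ by the $j$th minimum. By (3), every $X\in B$ has $\|X\|\le10\kappa\|a\|$. $\square$

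The third lemma follows the truncation proof of Grothendieck's inequality. See [14, 4] for algorithmic versions of that inequality and [15] for a related factorization theorem.

**Lemma 4** *We can find in polynomial time $X\in B$ with $|Q(X)|\ge c\max_B|Q|$.*

**Proof:**
Call a tuple $G=(G_1,\dots,G_J)$ of random symmetric matrices *admissible* if

$$\mathbb EG_j^2\preceq\beta_j^2I,\qquad\operatorname{Tr}\mathbb EG_j^2\le\alpha_j^2\qquad\text{for all }j.$$

Write $Q(G)$ for $Q(\sum_jG_j)$. Let $s$ be the maximum of $|\mathbb EQ(G)|$ over admissible tuples, so that $s\ge\max_B|Q|$. The constraints and $\mathbb EQ(G)$ are linear in the second moments of the entries. Hence two semidefinite programs give an optimal $G$, which we take to be centered Gaussian. If $G$ and $H$ are admissible, so are $\frac12(G\pm H)$. Therefore $|\mathbb EQ(G,H)|\le2s$.

Let $A=\sum_ig_iA_i$ be a symmetric matrix with independent standard Gaussian coefficients $g_i$, and let $\mathbb EA^2\preceq\beta^2I$. Then

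$$\mathbb EA^4\preceq3\beta^2\,\mathbb EA^2,\qquad \mathbb E\big(|A|^2A^2\big)\preceq3\,\mathbb E|A|^2\cdot\mathbb EA^2. \tag{4}$$

For the first inequality, write

$$u^T(\mathbb EA^4)u=|(\mathbb EA^2)u|^2+\sum_{i,j}|A_jA_iu|^2+\sum_{i,j}(A_jA_iu)^T(A_iA_ju).$$

The first two terms are at most $\beta^2u^T(\mathbb EA^2)u$, and the third is at most the second. The other inequality follows from $\mathbb E\xi^2\zeta^2\le3\,\mathbb E\xi^2\,\mathbb E\zeta^2$ for jointly Gaussian centered variables.

Let $G_j'=0$ if $|G_j|>25\alpha_j$. Otherwise obtain $G_j'$ from $G_j$ by setting to zero the eigenvalues that exceed $25\beta_j$ in absolute value. The remainder $R_j=G_j-G_j'$ satisfies

$$R_j^2\preceq\frac{G_j^4}{625\beta_j^2}+\frac{|G_j|^2G_j^2}{625\alpha_j^2}.$$

By (4), $\mathbb ER_j^2\preceq\frac6{625}\mathbb EG_j^2$, so $10R$ is admissible. Hence

$$|\mathbb EQ(G')|\ge s-\tfrac4{10}s-\tfrac1{100}s\ge\tfrac12s .$$

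The matrix $X=\frac1{25}\sum_jG_j'$ lies in $B$. Thus $|Q(X)|\le s$, while $\mathbb E|Q(X)|\ge s/1250$. So $|Q(X)|\ge s/2500$ with probability at least $1/2500$, and it suffices to repeat the sampling. $\square$

**Proof of Theorem 2.** Apply Lemmas 3 and 4 to every vector of Lemma 2. One of the sets $B$ contains a maximizer of $|Q|$ on $K_n$. So the best matrix found has $|Q(X)|\ge c\max_{K_n}|Q|$ and $\|X\|\le60\kappa$. If it is non-zero, divide it by its norm. $\square$

To return to $\mathcal M_n$ we use midpoints, as in [3].

**Lemma 5** *Let the family be explicit. Suppose that for every quadratic form we can find a point of $K_n$ where its absolute value is at least $\theta\in(0,1]$ times the maximal one. Then we can find an implementable approximation for (2) with relative accuracy $1-c\theta$. The same holds if all matrices are restricted to be diagonal.*

**Proof:**
Let $Q$ be the quadratic part of $f$, and let $tI$ be the largest multiple of $I$ in $\mathcal D_n$. Put

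$$\nu=\max_{\mathcal D_n}|Q|,\quad \nu_1=\max_{X\in K_n}|Q(\Pi X)|,\quad\nu_2=\max_{X\in\mathcal D_n}Q(tI,X).$$

The identity $Q(X)=Q(\Pi X)+Q(\tau(X)I,2X-\tau(X)I)$ and Lemma 1 give $\nu\le16\nu_1+3\nu_2$.

The assumed procedure yields a point $\frac14\Pi X\in\mathcal D_n$ with $|Q|\ge\theta\nu_1/16$. A matrix $X$ attaining $\nu_2$ is found by linear optimization, and one of the points $\frac12(tI\pm X)\in\mathcal D_n$ has $|Q|\ge\nu_2/2$. So we obtain $U\in\mathcal D_n$ with $|Q(U)|\ge\theta\nu/262$.

Write $U=X_1-X_2$ with $X_1,X_2\in\mathcal M_n$, and put $X_0=\frac12(X_1+X_2)$. Let $X_3$ and $X_4$ maximize and minimize on $\mathcal M_n$ the linearization of $f$ at $X_0$. By diagonalization, all these steps reduce to the convex problems on $F_n$.

Let $\omega$ be the difference between the largest and the smallest value of $f$ at these five points. Since

$$f(X_1)+f(X_2)-2f(X_0)=\tfrac12Q(U),$$

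we have $|Q(U)|\le4\omega$. On $\mathcal M_n$ the function $f$ differs from its linearization by at most $\nu$. Hence $f^*-f_*\le\omega+4\nu\le C\omega/\theta$. The best of the five points has $f\ge f_*+\omega$, as required. The argument is the same for diagonal matrices. $\square$

Theorem 2 and Lemma 5 prove Item 1 of Theorem 1.

## 4 Lower bounds

From a 3-SAT formula we construct linear maps $U_i$ from a Euclidean space to matrices. If the formula is unsatisfiable, all unit vectors go to matrices of bounded operator norm. If it is satisfiable, one unit vector goes to matrices that are correlated with any spectra prescribed in advance.

We start from a result of Harrow and Montanaro [6, Sections 3 and 4], which builds on [16] (see also [7, Section 9.2]). Below, $T(m)$ denotes any bound of the form $\exp(\sqrt m\,\ln^{O(1)}m)$.

**Theorem 3 ([6])** *Fix $\epsilon>0$. From a 3-SAT formula with $m$ clauses one can compute in time $T(m)$ a Hermitian matrix $0\preceq A\preceq I$ on $\mathbb C^b\otimes\mathbb C^b$ with the following property. The maximum of $(\phi\otimes\phi')^*A(\phi\otimes\phi')$ over unit vectors $\phi,\phi'$ is at least $1-\epsilon$ if the formula is satisfiable, and at most $\epsilon$ otherwise.*

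We turn this into a question about common eigenvectors. The sum of tensor powers in the next proof is borrowed from [17].

**Lemma 6** *Fix $\varepsilon\in(0,1)$. From a formula we can compute in time $T(m)$ real $h\times h$ matrices $Y_1,\dots,Y_d$ with $\sum_a|Y_au|^2\le|u|^2$ for all $u$, such that:*

1. *if the formula is satisfiable, then $\sum_a|Y_av-z^{(a)}v|^2\le\varepsilon^2$ for some unit vectors $z\in R^d$, $v\in R^h$;*
2. *otherwise $\|\sum_ag^{(a)}Y_a\|_\infty\le\varepsilon|g|$ for all $g\in R^d$.*

**Proof:**
Apply Theorem 3 with $\epsilon=\varepsilon^2/16$. Let $E_0$ be the real Euclidean space of Hermitian $b\times b$ matrices. The space $E=E_0\otimes E_0$ consists of the Hermitian matrices on $\mathbb C^b\otimes\mathbb C^b$, and $R_0(X)=AXA$ is a self-adjoint contraction of $E$. Let $R$ act on $E\otimes E=E_0^{\otimes4}$ as $R_0$ on the first and the fourth factors.

In the satisfiable case take $z=\phi\phi^*\otimes\phi'\phi'^*$ for optimal $\phi,\phi'$. Its inner product with $R_0z$ is at least $(1-\epsilon)^2$. Hence

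$$|R(z\otimes z)-z\otimes z|=|R_0z-z|\le2\sqrt\epsilon=\varepsilon/2 .$$

In the other case, for $X,X'\in E_0$,

$$|R_0(X\otimes X')|^2\le\operatorname{Tr}A(X^2\otimes X'^2)\le\epsilon|X|^2|X'|^2 .$$

Expanding the second and third factors in an orthonormal basis gives $|R(g\otimes g')|\le\varepsilon|g||g'|$ for $g,g'\in E$.

Put $L=\lceil4/\varepsilon^2\rceil$ and $H=\bigoplus_{j=1}^LE^{\otimes j}$. Define a contraction $Y:H\to E\otimes H$ as zero on $E$, and as $R\otimes I$ on $E^{\otimes j}=E\otimes E^{\otimes(j-1)}$ for $j\ge2$. Identify $E=R^d$ and $H=R^h$, and write $Yu=\sum_ae_a\otimes Y_au$.

For Item 1 take $v=L^{-1/2}\sum_jz^{\otimes j}$. Then $|Yv-z\otimes v|\le\varepsilon/2+L^{-1/2}\le\varepsilon$. For Item 2, the transpose of $\sum_ag^{(a)}Y_a$ vanishes on $E^{\otimes L}$ and sends $u\in E^{\otimes j}$, $j<L$, to $(R\otimes I)(g\otimes u)\in E^{\otimes(j+1)}$. So its norm is at most $\varepsilon|g|$. $\square$

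Next we choose the spectra. A *table* is a positive $k\times\ell$ array $(x_{ij})$ whose norm as a vector in $R^{k\ell}$ is at most one. Its *row vector* $y\in R^k$ has the entries $y^{(i)}=(\frac1\ell\sum_jx_{ij}^2)^{1/2}$. The dual norm $\|w\|_*=\max\{\langle w,x\rangle:\|x\|\le1\}$ has the same invariances as $\|\cdot\|$; for repetition this follows by averaging.

**Lemma 7** *For every $\kappa_0<\kappa$ there are a table and a vector $w\ge0$ with $\|w\|_*\le1$ and $\langle w,y\rangle>\kappa_0$.*

**Proof:**
By (3), there are $x,y'\in R^k$ with $\|x\|<1$ and $\|y'\|>\kappa_0$ such that the vector of squares $y'^2$ is weakly majorized by $x^2$. Hence $y'^2\le Px^2$ for a doubly stochastic $P$, and $\|(Px^2)^{1/2}\|>\kappa_0$. By sign invariance and continuity, we may keep both strict inequalities while making $x$ positive and $P$ an average of $\ell$ permutation matrices. Take the corresponding permutations of $x$ as the columns of the table. Then $y=(Px^2)^{1/2}$, and $w$ exists by duality. $\square$

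Fix a table. Split the real line into intervals $\Delta_1,\dots,\Delta_\ell$ of standard Gaussian measure $1/\ell$. Define the step functions

$$x_i(t)=x_{ij}\ \text{ for }t\in\Delta_j,\qquad\varphi_i=x_i/y^{(i)} .$$

The following consequence of the central limit theorem is proved in the Appendix.

**Lemma 8** *For every $\eta\in(0,1)$ there are $r$ and real multilinear polynomials*

$$p_i(\xi)=\sum_{S\subseteq\{1,\dots,r\}}p_{i,S}\prod_{s\in S}\xi_s,\qquad\sum_Sp_{i,S}^2\le4,$$

*with the following property. Let $\xi_1,\dots,\xi_r$ be independent and identically distributed, with $\mathbb E\xi_s=0$, $\mathbb E\xi_s^2=1$ and $\mathbb E\xi_s^4\le3$. Then $\bar\xi=r^{-1/2}\sum_s\xi_s$ satisfies*

$$\|p_i(\xi)-\varphi_i(\bar\xi)\|_2\le\eta,\qquad \tfrac2{3\ell}\le\Pr(\bar\xi\in\Delta_j)\le\tfrac3{2\ell}\qquad\text{for all }i,j.$$

Now we introduce the random matrices. Put $N=10h+m$ and $n_0=N^r$. Let $G_{s,a}$, for $s\le r$ and $a\le d$, be independent copies of $G=(M+M^T)/\sqrt{2N+2}$, where $M$ is an $N\times N$ matrix with independent standard Gaussian entries. Let $\Gamma_{s,a}$ act on $(R^N)^{\otimes r}$ as $G_{s,a}$ on the $s$th factor. Let $Z_1,\dots,Z_h$ be further independent $n_0\times n_0$ matrices with independent $\mathcal N(0,1/n_0)$ entries. The matrices $\Gamma_{s,a}$ with different $s$ commute, and

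$$\mathbb E\Gamma_{s,a}=0,\quad\mathbb E\Gamma_{s,a}\Gamma_{s,a'}=\delta_{aa'}I,\quad\mathbb EZ_lZ_{l'}^T=\delta_{ll'}I. \tag{5}$$

The standard bound $\Pr(\|M\|_\infty>2\sqrt N+t)\le e^{-t^2/2}$ (see [18]) gives

$$\mathbb E\|G\|_\infty^{4N}\le C^N,\qquad\Pr(\|Z_l\|_\infty>3)\le e^{-n_0/2}. \tag{6}$$

For a multi-index $\mathbf a=(a_s)_{s\in S}$ let $\Gamma_{\mathbf a}=\prod_{s\in S}\Gamma_{s,a_s}$. Let $Y_{\mathbf a}$ be the product of the matrices $Y_{a_s}$, with larger $s$ on the left. For $u\in R^h$ define

$$P_{i,l}(u)=\sum_Sp_{i,S}\sum_{\mathbf a\in\{1,\dots,d\}^S}(Y_{\mathbf a}u)^{(l)}\,\Gamma_{\mathbf a},$$

$$U_i(u)=\sum_lP_{i,l}(u)Z_l,\qquad V_i(u)=\sum_lP_{i,l}(u)^2 .$$

In the satisfiable case we also use

$$\Xi_s=\sum_az^{(a)}\Gamma_{s,a},\qquad\Xi=r^{-1/2}\sum_s\Xi_s,\qquad Z=\sum_lv^{(l)}Z_l .$$

The next lemma reflects a known principle: small contractions make a Gaussian polynomial behave like a linear one [19]. Gaussian embeddings of the instances of [6] were used in [7].

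**Lemma 9**

1. *In the satisfiable case, $R_i=U_i(v)-\varphi_i(\Xi)Z$ satisfies $\mathbb E\langle R_i,R_i\rangle\le(\eta+2r\varepsilon)^2$.*
2. *In the unsatisfiable case, for $|u|=1$, the matrix $V_i(u)$ is the sum of $\nu I$ with $0\le\nu\le4$ and at most $5^r$ terms of the form*

$$W=\sum_{\gamma_1,\dots,\gamma_r}b_{\gamma_1\dots\gamma_r}\prod_{s=1}^rA_s(\gamma_s),\qquad|b|\le4\varepsilon. \tag{7}$$

*Here $b$ is deterministic. In each term, every $A_s$ has one of three types: $I$ with no index, $\Gamma_{s,a}$ with $\gamma_s=a$, or $\Gamma_{s,a}\Gamma_{s,a'}-\delta_{aa'}I$ with $\gamma_s=(a,a')$.*

**Proof:**
The tensor $T_S(u)=(Y_{\mathbf a}u)_{\mathbf a}\in E^{\otimes S}\otimes H$ is obtained by applying the contraction $Y$ to $u$ exactly $|S|$ times. Hence $|T_S(u)|\le|u|$.

In the satisfiable case, induction gives $|T_S(v)-z^{\otimes S}\otimes v|\le r\varepsilon$. By (5), the matrices $\Gamma_{\mathbf a}Z_l$, over all $S$, $\mathbf a$ and $l$, are orthonormal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. So $U_i(v)$ is within $2r\varepsilon$ of $p_i(\Xi_1,\dots,\Xi_r)Z$.

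A random joint eigenvalue of the commuting matrices $\Xi_s$ consists of $r$ independent copies of a random eigenvalue of $G$. By (4), it satisfies the assumptions of Lemma 8. Since $Z$ is independent of these matrices and $\mathbb EZZ^T=I$, the matrix $p_i(\Xi_1,\dots,\Xi_r)Z$ is within $\eta$ of $\varphi_i(\Xi)Z$. This proves Item 1.

In the unsatisfiable case, let $\emptyset\ne S_1\subseteq S$. View $T_S(u)$ as a matrix whose rows carry the indices $a_s$, $s\in S_1$. We claim that its operator norm is at most $\varepsilon$.

To see this, contract it with a unit tensor $g\in E^{\otimes S_1}$, and let $s=\max S_1$. The applications of $Y$ after position $s$ do not increase the norm, so we may assume that $s=\max S$. Slice both $g$ and $T_{S\setminus\{s\}}(u)$ along the indices $\mathbf a$ of $S_1\setminus\{s\}$, and call the slices $g_{\mathbf a}\in E$ and $u_{\mathbf a}$. The result of the contraction is

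$$\sum_{\mathbf a}\Big(I\otimes\sum_ag_{\mathbf a}^{(a)}Y_a\Big)u_{\mathbf a}.$$

By Lemma 6, its norm is at most $\varepsilon\sum_{\mathbf a}|g_{\mathbf a}||u_{\mathbf a}|\le\varepsilon$. This proves the claim.

Now expand

$$V_i(u)=\sum_{S,S'}p_{i,S}\,p_{i,S'}\sum_{\mathbf a,\mathbf a'}(Y_{\mathbf a}u)^T(Y_{\mathbf a'}u)\,\Gamma_{\mathbf a}\Gamma_{\mathbf a'} .$$

For each $s\in S\cap S'$ split $\Gamma_{s,a}\Gamma_{s,a'}$ into $\delta_{aa'}I$ and the centered part. Let $S_0$ be the set of positions where the first summand is chosen. There are $5^r$ triples $(S,S',S_0)$.

The triples with $S=S'=S_0$ give $\nu=\sum_Sp_{i,S}^2|T_S(u)|^2\le4$. Every other triple gives a term of the form (7). Its coefficient array is $p_{i,S}p_{i,S'}\,TT'^T$, where $T$ and $T'$ are the matrices of $T_S(u)$ and $T_{S'}(u)$ with rows indexed by $S\setminus S_0$ and $S'\setminus S_0$. One of them has operator norm at most $\varepsilon$, and the other has Frobenius norm at most one. Hence $|b|\le4\varepsilon$. $\square$

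We estimate these terms by comparing Gaussian pairings, as in [20].

**Lemma 10** *Every matrix of the form (7) satisfies $\Pr(\|W\|_\infty>C_0^r|b|)\le e^{-N}$, where $C_0$ is an absolute constant.*

**Proof:**
Let $k_s\in\{0,1,2\}$ be the degree of $A_s$, and put $W_0=\prod_s\Gamma_{s,1}^{k_s}$. Wick's formula writes $\mathbb E\operatorname{Tr}W_0^{2N}$ as a sum of weights $\omega(\pi)$ over the pairings $\pi$ of Gaussian factors with equal $s$. These weights are non-negative, because all covariances between entries of $G$ are non-negative.

Apply the same formula to $\mathbb E\operatorname{Tr}(WW^T)^N$. The subtraction of $\delta_{aa'}I$ removes exactly the pairings that join two factors from the same copy of $W$ or $W^T$. Each remaining pairing contributes $b(\pi)\omega(\pi)$. Here $b(\pi)$ is a full contraction of $2N$ copies of $b$, in which every index occurs in two different copies.

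Contracting two tensors along all their common indices gives a tensor whose norm is at most the product of their norms. Merging the copies one at a time, we get $|b(\pi)|\le|b|^{2N}$. Therefore, by (6),

$$\mathbb E\|W\|_\infty^{2N}\le|b|^{2N}\prod_s\mathbb E\operatorname{Tr}G^{2Nk_s}\le(C^r|b|)^{2N}.$$

Markov's inequality completes the proof. $\square$

**Proof of Item 2 of Theorem 1.** Fix $0<\kappa_0<\kappa$ and take the table and $w$ from Lemma 7. Choose $\eta$ small in terms of the table, and then $r$ and $p_i$ by Lemma 8. Finally, choose $\varepsilon$ with $2r\varepsilon\le\eta$ and $4\varepsilon(5C_0)^r\le1$. None of these choices depends on the formula. Put $n=kn_0$ and

$$\mathcal B(u)=\operatorname{diag}\big(w^{(1)}U_1(u),\dots,w^{(k)}U_k(u)\big),\qquad \beta=\max_{|u|\le1,\ \|X\|\le1}\langle\mathcal B(u),X\rangle .$$

For $\hat X\in S^{2n}$ with upper right block $X$, define the positive semidefinite form

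$$f(\hat X)=\sum_{l=1}^h\langle\mathcal B(e_l),X\rangle^2 .$$

It can be computed in time $T(m)$. By Item 3 of Lemma 1, on $\mathcal M_{2n}$ we have

$$f_*=0,\qquad f^*=\beta^2/4. \tag{8}$$

*The unsatisfiable case.* Fix $i$ and a unit vector $u$. By Lemmas 9 and 10, $\|V_i(u)\|_\infty\le5$ except with probability $5^re^{-N}$. Given the matrices $\Gamma_{s,a}$, the columns of $U_i(u)$ are independent centered Gaussian vectors with covariance $V_i(u)/n_0$. So $U_i(u)$ has the distribution of $V_i(u)^{1/2}Z_1$. By (6), $\|U_i(u)\|_\infty\le7$ except with probability $(5^r+1)e^{-N/2}$.

The unit sphere of $R^h$ has a $\frac12$-net with at most $5^h$ points, and $N=10h+m$. Hence, with probability tending to one as $m\to\infty$,

$$\|U_i(u)\|_\infty\le14|u|\qquad\text{for all }i\text{ and }u.$$

For $|u|\le1$, the singular values of $\mathcal B(u)$ are then dominated by the sorted entries of $14w$, each repeated $n_0$ times. Von Neumann's trace inequality gives $\beta\le14$.

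*The satisfiable case.* The vectors $z$ and $v$ do not depend on the random matrices. With probability at least $0.9-o(1)$, the following three statements hold together.

(a) Each $\Delta_j$ contains a fraction between $\frac1{2\ell}$ and $\frac2\ell$ of the eigenvalues of $\Xi$. Indeed, by Wigner's theorem their distribution tends in probability to that of $\bar\xi$ for semicircular $\xi_s$. This limit has no atoms, and Lemma 8 applies to it.

(b) $\|Z\|_\infty\le3$, and $\tau(x_i(\Xi)^2ZZ^T)=\tau(x_i(\Xi)^2)+o(1)$ for all $i$. The first part is (6). For the second, given $\Xi$, the difference of the two traces has mean zero and variance $O(n_0^{-2})$.

(c) $\langle R_i,R_i\rangle\le40k\eta^2$ for all $i$. This follows from Lemma 9 and Markov's inequality.

Put $X_i=x_i(\Xi)Z$. For small $\eta$ and large $m$,

$$\langle U_i(v),X_i\rangle\ \ge\ \tfrac12y^{(i)}-o(1)-3\eta\sqrt{40k}\,\max_jx_{ij}\ \ge\ \tfrac13y^{(i)} .$$

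Repeat the eigenvalues of $\operatorname{diag}(x_1(\Xi),\dots,x_k(\Xi))$ exactly $\ell$ times. By (a), each cell of the table occurs at most $2n_0$ times in this vector. So the vector is a sum of two non-negative vectors, each dominated by a permutation of the table repeated $n_0$ times. Its norm is therefore at most 2.

Hence $X=\operatorname{diag}(X_1,\dots,X_k)$ has $\|X\|\le6$, and

$$\beta\ge\tfrac16\langle\mathcal B(v),X\rangle\ge\tfrac1{18}\langle w,y\rangle>\kappa_0/18 .$$

*Conclusion.* By (1) and (8), a value with relative accuracy $\mu<1$ satisfies $(1-\mu)f^*\le\psi\le2f^*$. We can make the error probability of the algorithm small by taking a median. If $(1-\mu)(\kappa_0/18)^2>2\cdot14^2$, then $\psi$ separates the two cases. This decides 3-SAT in randomized time $T(m)$, contrary to ETH. Hence $1-\mu\le C/\kappa_0^2$ for every $\kappa_0<\kappa$. $\square$

## 5 Some extensions

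Let us turn to the vector problem with a quadratic function $f$ on $R^n$:

$$\text{find } f^*=\max_x\{f(x):\ x\in F_n\}. \tag{9}$$

**Theorem 4** *Consider the problem (9) for a symmetric family.*

1. *If the family is explicit and $\kappa<\infty$, then an implementable approximation with relative accuracy $1-c/\kappa^2$ can be found in polynomial time.*
2. *Assume ETH, and let $\|x\|_p$ be bounded on $\bigcup_nF_n$ for some $p>1$. If a polynomial-time algorithm has a constant relative accuracy $\mu$, even for positive semidefinite forms only, then $\kappa<\infty$ and $1-\mu\le C\ln(2\kappa)/\kappa^2$.*

**Proof:**
The diagonal of a symmetric matrix is majorized by its eigenvalues. So the diagonals of $\mathcal M_n$ form $F_n$, and Item 1 follows from Theorem 1.

For Item 2 we may assume $\kappa>1$. Fix $1\le\kappa_0<\kappa$ and take $w\in R^k$ from Lemma 7. Let $\Lambda>\kappa_0$ be the supremum of $\langle w,y\rangle$ over all tables with $k$ rows. A table and an even integer $q\ge4$ will be chosen at the end.

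Repeat the construction of Section 4 with random signs in place of $\Gamma_{s,a}$ and $Z_l$. The $r+1$ groups $(\Gamma_{s,a})_a$ and $(Z_l)_l$ are independent, and the signs within each group are $q$-wise independent. Such signs can be defined on a uniform sample space $\Omega$ of size $T(m)$. The identities (5) still hold, and $\Xi_s$ and $Z$ have fourth moments at most 3. So the proof of Lemma 9 applies.

Now regard $\mathcal B(u)=(w^{(i)}U_i(u))_i$ as a single vector of length $n=k|\Omega|$. Define $\beta$ as before, and define $f$ on $F_{2n}$ with $\frac12(x-x')$ in place of the block $X$. By Lemma 1, (8) remains true.

In the satisfiable case take $X_i=x_i(\Xi)\operatorname{sign}Z$. By Lemma 8 and the splitting used above, the vector $(X_i)_i$ has norm at most 2. Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt3$. So for small $\eta$

$$\mathbb E\,U_i(v)X_i\ge\tfrac2{3\sqrt3}y^{(i)}-2\eta\max_jx_{ij}\ge\tfrac13y^{(i)},\qquad\beta\ge\tfrac16\langle w,y\rangle. \tag{10}$$

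In the unsatisfiable case let $|u|=1$. The moments $\mathbb EV_i(u)^{q/2}$ and $\mathbb EU_i(u)^q$ are the same as for fully independent signs. For such signs, a term (7) has degree at most $2r$ and $\|W\|_2\le2^{r/2}|b|$. Bonami's hypercontractive inequality gives $\|W\|_{q/2}\le q^r\|W\|_2$. So $\|V_i(u)\|_{q/2}\le5$ if $\varepsilon$ is small in terms of $q$ and $r$. By Khintchine's inequality,

$$\|U_i(u)\|_q\le\sqrt{5q}. \tag{11}$$

Suppose first that $\Lambda=\infty$. By the moment assumption, $\|x\|_p\le C_F\|x\|$ for a constant $C_F$ depending on the family. Fix an even $q\ge\max\{4,p/(p-1)\}$. Then (11) gives $\beta\le C_F\|w\|_\infty\sqrt{5q}$, whatever the table. The lower bound (10) can be made arbitrarily large, so any constant accuracy contradicts ETH.

Thus $\Lambda<\infty$. For any random variables $\zeta_i$ on $\Omega$,

$$\|(w^{(i)}\zeta_i)_i\|_*\le\min\{\max_i\|\zeta_i\|_\infty,\ \Lambda\max_i\|\zeta_i\|_2\}.$$

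The second bound is the Cauchy–Schwarz inequality applied in each row.

Choose a table with $\langle w,y\rangle\ge\Lambda/2$, and the least even $q\ge4$ with $2^{q/2}\ge\Lambda$. Split $U_i(u)$ according to whether its absolute value exceeds $t=2\sqrt{5q}$. By (11), the large part has $L_2$-norm at most $t2^{-q/2}$. Hence $\beta\le2t\le C\sqrt{\ln2\Lambda}$ in the unsatisfiable case, while $\beta\ge\Lambda/12$ in the satisfiable case. As in Section 4, ETH implies

$$1-\mu\le C\ln(2\Lambda)/\Lambda^2\le C\ln(2\kappa_0)/\kappa_0^2 .$$

Letting $\kappa_0\to\kappa$ completes the proof. $\square$

We can now describe the position of the simplex. Call a family *homogeneous of order* $p\in[1,\infty]$ if padding $x\in R^n$ with zeros to length $kn$ multiplies $\|x\|$ by $k^{-1/p}$, up to factors bounded independently of $x$, $n$ and $k$. The simplex, for which $\|x\|=\frac12\|x\|_1$, has order one. The normalized $l_p$-balls and Lorentz balls $l_{p,s}$ have order $p$. Equivalence of norms is understood to be uniform in $n$.

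**Corollary 1** *Assume ETH, and let an explicit family be homogeneous of order $p$.*

1. *The matrix problem (2) admits a constant relative accuracy in polynomial time if and only if $p>2$ or $\|\cdot\|$ is equivalent to $\|\cdot\|_2$.*
2. *For the vector problem (9) there is exactly one additional case: $\|\cdot\|$ is equivalent to the norm of the simplex.*

**Proof:**
The implied constants in this proof depend on the family. By homogeneity and monotonicity, a vector with $j$ ones and $n-j$ zeros has norm $\Theta((j/n)^{1/p})$. If $\|x\|_2=1$, then

$$|e|_{[k]}\le|x|_{[k]}\le|\sqrt n\,e_1|_{[k]}\qquad\text{for all }k.$$

Hence $\kappa=\infty$ for $p<2$. For $p=2$, $\kappa$ is finite exactly when the norm is equivalent to $\|\cdot\|_2$.

Let $p>2$, and take $x,y$ as in (3), non-negative and non-increasing. Then

$$y^{(j)}\le j^{-1/2}|x|_{[j]}\le\sum_{l\ge1}2^{-l/2}x^{(\lceil j/2^l\rceil)} .$$

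The vector $(x^{(\lceil j/2^l\rceil)})_{j\le n}$, padded to length $2^ln$, is dominated by a permuted repetition of $x$. So its norm is $O(2^{l/p})$. The series converges, and $\kappa<\infty$. Item 1 now follows from Theorem 1.

For $1<p\le2$, the $j$th largest entry of a vector in the unit ball is $O((n/j)^{1/p})$ in absolute value. So the moments of every order below $p$ are bounded. Thus Theorem 4 settles all the cases with $p>1$.

For $p=1$, the triangle inequality gives $\|x\|=O(\|x\|_1)$, and averaging gives $\|x\|\ge\|e\|\|x\|_1$. Theorem 6 in [3] states that $2\psi_*-\psi^*\le f_*\le f^*\le2\psi^*-\psi_*$ for a quadratic function on a polytope. Here $\psi^*$ and $\psi_*$ are its extreme values at the midpoints of pairs of vertices, not necessarily distinct. So one of the points $\frac n2(\pm e_i\pm e_j)$ gives at least a third of the maximum of $|Q|$ on the unit ball of $\|\cdot\|_1$. After rescaling this point, the diagonal version of Lemma 5 applies. $\square$

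In particular, the Lorentz balls $l_{p,s}$ with $s<2<p$ and their matrix analogues are tractable, although the type 2 and dual cotype 2 constants of these norms are unbounded. Under ETH, the balls $l_{2,s}$ with $s\ne2$ are not tractable.

Two points remain open for vectors. The bounds of Theorem 4 differ by the factor $\ln2\kappa$. Also, we have not classified the non-homogeneous families that have no bounded moment of order greater than one. The vector entropy ball is such a family.

## Appendix: Proof of Lemma 8

All limits below are taken as $r\to\infty$, and they are uniform over the allowed distributions of $\xi_s$. By the Berry–Esseen theorem, the distribution of $\bar\xi$ tends to the standard Gaussian one. This gives the bounds on $\Pr(\bar\xi\in\Delta_j)$ for large $r$.

Finite sums $\phi(t)=\sum_\lambda c_\lambda e^{\mathrm i\lambda t}$ are dense in $L_2$ of the Gaussian measure, by uniqueness of the Fourier transform. Choose one at distance less than $\eta/2$ from $\varphi_i$. The function $|\phi-\varphi_i|^2$ is bounded and piecewise continuous. Hence $\|\phi(\bar\xi)-\varphi_i(\bar\xi)\|_2<\eta/2$ for large $r$.

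Consider the multilinear polynomial

$$\pi_\lambda(\xi)=e^{-\lambda^2/2}\prod_{s=1}^r\Big(1+\frac{\mathrm i\lambda\xi_s}{\sqrt r}\Big).$$

For real $t$ we have $|(1+\mathrm it)e^{-\mathrm it}-1-t^2/2|\le|t|^3/3$. Therefore

$$\mathbb E|\pi_\lambda(\xi)|^2=e^{-\lambda^2}\Big(1+\frac{\lambda^2}r\Big)^r\to1,$$

$$\mathbb E\,\pi_\lambda(\xi)e^{-\mathrm i\lambda\bar\xi}=e^{-\lambda^2/2}\Big(1+\frac{\lambda^2}{2r}+O(r^{-3/2})\Big)^r\to1 .$$

So $\|\pi_\lambda(\xi)-e^{\mathrm i\lambda\bar\xi}\|_2\to0$, and $p_i=\operatorname{Re}\sum_\lambda c_\lambda\pi_\lambda$ has the required accuracy for all large $r$. One value of $r$ serves all $i\le k$.

Finally, take Gaussian $\xi_s$. Then $\|\varphi_i(\bar\xi)\|_2=1$, and hence

$$\Big(\sum_Sp_{i,S}^2\Big)^{1/2}=\|p_i(\xi)\|_2\le1+\eta\le2 .\qquad\square$$
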